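\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\title{Dynamic matrix recovery bounds from a single contraction inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Low-rank models often drift while they are being measured. Xu and Davenport proposed to track them by locally weighted matrix smoothing (LOWEMS), and stated error bounds for {\em matrix sensing} and {\em matrix completion}. In this paper we treat both models with one short inequality, which reduces the recovery error to the norm of a single random matrix. No restricted isometry, restricted strong convexity or peeling argument is needed. The proof also reveals a bias term that the original analysis omits. Under the original sampling conditions, we obtain the sensing bound with a leading constant proportional to the number of time steps. We obtain the completion bound for $n_1\times n_2$ matrices, with absolute constants and without its slow-rate term, whenever there are $O(n_1n_2\log(n_1+n_2))$ observations in total. An example shows that the original statements are false without these two qualifications.
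\end{abstract}

\section{Introduction}

Let $X^1,\ldots,X^d\in\mathbb R^{n_1\times n_2}$ be a slowly changing sequence of rank-$r$ matrices, each seen only through noisy linear measurements
\[
y^t=\mathcal A^t(X^t)+z^t .
\]
To estimate the last matrix $X^d$, the LOWEMS estimator of Xu and Davenport~\cite{xd} fits one rank-$r$ matrix to all of the data by weighted least squares. Their main results bound its error for Gaussian measurements~\cite[Theorem 3.4]{xd} and for uniformly sampled entries~\cite[Theorem 3.8]{xd}.

Their analysis follows the usual plan for static problems: bound the quadratic part of the loss from below, and separately bound its linear part from above. For sensing, the first step uses the restricted isometry property (RIP)~\cite{cp}. For completion it uses restricted strong convexity~\cite{klopp,nw}, proved by peeling, Massart's concentration inequality, symmetrization and contraction, after which three different random matrices must be bounded. Recent work on static completion keeps this plan. For example, Liu and Weng~\cite{lw} remove the slow-rate term of~\cite{klopp} with a different peeling scheme. In the dynamic setting, Chen, Yang and Yao~\cite{cyy} prove bounds that contain the same smoothing bias as ours. Their nuclear norm estimator replaces the quadratic part of the loss by its expectation, so their results do not cover LOWEMS.

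In this paper we do not split the loss. If the error exceeds $\rho$, then some matrix at distance exactly $\rho$ from $X^d$ fits the data at least as well as $X^d$. After truncating the square, each observation contributes a Lipschitz function to the excess loss of that matrix. One contraction step then handles the quadratic part, the noise and the drift together (Section~\ref{sec:theory}). It remains to bound one centered random matrix, by a net of the sphere for sensing and by the matrix Bernstein inequality for completion.

The individual devices are known. Rescaling to a fixed radius and bounding a square from below by a bounded function are standard in learning theory~\cite{bbm,mendelson}. Symmetrization and contraction are applied to Laplace transforms in~\cite{krv,lr}, and the passage to the norm of a Rademacher matrix appears in~\cite{klopp,nw}. Our contribution is to combine them so that the rest of the original argument becomes unnecessary.

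We stress that the statements in~\cite{xd} need a correction. The leading constant in the sensing theorem must grow linearly with $d$, and the completion theorem fails when the total number of observations is much larger than $n_1n_2\log(n_1+n_2)$. We prove bounds with absolute constants that hold for every $d$ and every sample size allowed in~\cite{xd}. They imply the original bounds subject to exactly these two qualifications, and Section~\ref{sec:example} shows that neither can be relaxed in order of magnitude.

We close the introduction with notation. The Frobenius, operator, nuclear and entrywise maximum norms are $\norm{\cdot}_F$, $\norm{\cdot}_2$, $\norm{\cdot}_*$ and $\norm{\cdot}_\infty$, and $\ip{X}{Y}=\mathrm{Tr}(Y^TX)$. We write
\[
n=\max\{n_1,n_2\},\qquad n_{\min}=\min\{n_1,n_2\},\qquad N=n_1n_2,\qquad L=\log(n_1+n_2).
\]
The letters $C$ and $D$, without subscripts, denote absolute positive constants.

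\section{Problem formulation}
\label{sec:prob}

We work in the model of~\cite{xd}. There is a fixed $U\in\mathbb R^{n_1\times r}$ with orthonormal columns such that
\[
X^t=U(V^t)^T,\qquad V^t=V^{t-1}+\epsilon^t\quad(2\le t\le d),
\]
where the entries of the $\epsilon^t$ are i.i.d.\ $\mathcal N(0,\sigma_2^2)$. Each time step supplies $m_0$ observations
\begin{equation}
\label{eq:measure}
y_i^t=\ip{A_i^t}{X^t}+z_i^t,\qquad 1\le i\le m_0,
\end{equation}
for a total of $m=dm_0$. The $z_i^t$ are $\mathcal N(0,\sigma_1^2)$. The trajectory $(X^t)$, all the $A_i^t$ and all the $z_i^t$ are independent. In {\em matrix sensing}, $A_i^t$ has i.i.d.\ $\mathcal N(0,1/m_0)$ entries, and we put $p=1$. In {\em matrix completion}, $A_i^t$ is uniform over the $N$ matrices $e_je_k^T$, and we put $p=m_0/N$. In both cases
\begin{equation}
\label{eq:isotropy}
\E\ip{A_i^t}{M}\ip{A_i^t}{M'}=\frac{p}{m_0}\ip{M}{M'}\qquad\text{for all }M,M'.
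\end{equation}

Given weights $w_t\ge0$ that sum to one, the LOWEMS estimator $\hat X^d$ minimizes
\[
\mathcal L(X)=\frac12\sum_{t,i}w_t\left(\ip{A_i^t}{X}-y_i^t\right)^2
\quad\text{over}\quad
\mathbb C(r,a)=\{X:\mathrm{rank}(X)\le r,\ \norm{X}_\infty\le a\}.
\]
Here $a=\infty$ for sensing and $0<a<\infty$ for completion. The recovery error is $\Delta^d=\hat X^d-X^d$.

The weights enter our bounds through three numbers. With $W_s=w_1+\cdots+w_s$, let
\[
S=\sum_{t=1}^dw_t^2,\qquad Q=\sum_{t=1}^{d-1}(d-t)w_t^2=\sum_{s=1}^{d-1}\sum_{t\le s}w_t^2,\qquad R=\sum_{s=1}^{d-1}W_s^2 .
\]
The Cauchy--Schwarz inequality gives $S\ge1/d$ and $R\le dQ$. The drift and its weighted mean are
\begin{equation}
\label{eq:drift}
H^t=X^t-X^d=-U\sum_{s>t}(\epsilon^s)^T,\qquad
\bar H=\sum_{t=1}^dw_tH^t=-U\sum_{s=1}^{d-1}W_s(\epsilon^{s+1})^T .
\end{equation}
Hence $\norm{H^t}_F^2\sim(d-t)\sigma_2^2\chi^2(n_2r)$ and $\norm{\bar H}_F^2\sim R\sigma_2^2\chi^2(n_2r)$. We control such variables by
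\begin{equation}
\label{eq:chi}
\Prob\left(\chi^2(k)>5l\right)\le e^{-2l}\,\E e^{2\chi^2(k)/5}=e^{-2l}5^{k/2}\le e^{-l}\qquad(l\ge k).
\end{equation}

\section{Recovery error bounds}
\label{sec:theory}

Both theorems come from the following inequality, which concerns a fixed trajectory. Let $\xi_i^t=\ip{A_i^t}{H^t}+z_i^t$ be the residuals at $X^d$, and let $\gamma_i^t$ be independent uniform signs, independent of everything else.

\begin{proposition}
\label{prop:main}
Fix $X^1,\ldots,X^d$ with $X^d\in\mathbb C(r,a)$. In~\eqref{eq:measure}, let the $A_i^t$ and $z_i^t$ be independent, let~\eqref{eq:isotropy} hold, and let the $z_i^t$ have any centered distributions. Take $\rho>0$ with $\rho\ge8\norm{\bar H}_F$, and set
\[
T=\{M:\mathrm{rank}(M)\le2r,\ \norm{M}_F=\rho,\ \norm{M}_\infty\le2a\}.
\]
Suppose that the levels $b_1,\ldots,b_d\ge0$ satisfy
\begin{equation}
\label{eq:levels}
\sum_{t,i}w_t\,\E\min\{\ip{A_i^t}{M}^2,b_t^2\}\ge\tfrac34p\rho^2\qquad\text{for all }M\in T.
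\end{equation}
Then for every $\theta>0$,
\begin{equation}
\label{eq:main}
\Prob\left(\norm{\Delta^d}_F\ge\rho\right)\le\exp\left(-\frac{\theta p\rho}{24\sqrt r}\right)\E e^{\theta\norm{\Sigma}_2},
\qquad
\Sigma=\sum_{t,i}\gamma_i^tw_t\left(b_t+|\xi_i^t|\right)A_i^t .
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:main}. Condition~\eqref{eq:levels} involves only an expectation for one matrix $M$ at a time, and is immediate in both models.

\subsection{Matrix sensing setting}

For Gaussian measurements we truncate at two standard deviations and bound $\norm{\Sigma}_2$ with a net. This gives the following result, proved in Appendix~\ref{app:sensing}.

\begin{theorem}
\label{thm:sensing}
In the matrix sensing model, suppose that $m_0\ge D\max\{nrS,n\}$. Then with probability at least $1-(d+1)e^{-n_2}$,
\begin{equation}
\label{eq:sensing}
\norm{\Delta^d}_F^2\le C\left(nrS\sigma_1^2+n_2r\Big(R+\frac{nr}{m_0}Q\Big)\sigma_2^2\right).
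\end{equation}
In particular, with $C_0=2Cd$,
\begin{equation}
\label{eq:sensing-xd}
\norm{\Delta^d}_F^2\le C_0\left(S\sigma_1^2+Q\sigma_2^2\right)nr .
\end{equation}
\end{theorem}

Inequality~\eqref{eq:sensing-xd} is the conclusion of~\cite[Theorem 3.4]{xd}, under the same sampling condition and with a probability of the same form. That theorem calls $C_0$ a positive constant without specifying its dependence on $d$. We show in Section~\ref{sec:example} that linear dependence is the best possible. By~\eqref{eq:sensing}, the factor $d$ affects only the drift term, so equal weights still reduce the contribution of the measurement noise by a factor of $d$.

\subsection{Matrix completion setting}

For sampled entries, $|\ip{A_i^t}{M}|\le2a$ on $T$, so truncation at $2a$ loses nothing. Of the incoherence assumption in~\cite{xd} we need only the part concerning $U$. Because $X^d$ is random, the assumption $\norm{X^d}_\infty\le a$ is an event, and we treat it as such. (The model also allows $X^d$ to be fixed, with the walk run backwards.)

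\begin{theorem}
\label{thm:completion}
In the matrix completion model, suppose that every row of $U$ has squared norm at most $\mu_0^2r/n_1$, and that
\begin{equation}
\label{eq:sample}
m_0\ge20\,n_{\min}L^2\phi'(w),\qquad
\phi'(w)=\frac{\max_tw_t^2\left(\sigma_1^2+(d-t)\sigma_2^2\mu_0^2r/n_1\right)}{S\sigma_1^2+Q\sigma_2^2},
\end{equation}
where $0/0=0$. Then, outside an event of probability at most $2/(n_1+n_2)+2dne^{-n_{\min}}$, the condition $\norm{X^d}_\infty\le a$ implies
\begin{equation}
\label{eq:completion}
\norm{\Delta^d}_F^2\le C\left(B+n_2rR\sigma_2^2\right)\le C\Big(1+\frac{m}{NL}\Big)B,
\qquad
B=\frac{rN^2L}{n_{\min}m_0}\left(S\sigma_1^2+Q\sigma_2^2+Sa^2\right).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:completion}. Under the same sampling condition, \cite[Theorem 3.8]{xd} asserts that
\begin{equation}
\label{eq:completion-xd}
\norm{\Delta^d}_F^2\le\max\left\{C_2a^2N\sqrt{SL/m_0},\ C_3B\right\}
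\end{equation}
with absolute constants and failure probability $5/(n_1+n_2)+5dne^{-n_{\min}}$. Theorem~\ref{thm:completion} proves this, without the first term of the maximum, whenever $m=O(NL)$. This range includes every problem with fewer observations than matrix entries. Beyond it, the bias $n_2rR\sigma_2^2$ can dominate.

\section{An example with equal weights}
\label{sec:example}

When observations are plentiful, LOWEMS approaches the weighted average $\bar X=\sum_tw_tX^t=X^d+\bar H$. Its error is then essentially $\bar H$, which further sampling does not reduce. Appendix~\ref{app:example} makes this precise as follows.

\begin{proposition}
\label{prop:example}
Let $n_1=n_2=n\to\infty$, $r=1$, $U=\mathbf 1/\sqrt n$ and $V^1=\mathbf 1$, where $\mathbf 1$ is the all-ones vector. Let $2\le d\le n$, $w_t=1/d$, $\sigma_1\le1/n$ and $\sigma_2=1$. For completion, let $a=4\sqrt{dL/n}$. If $m/(NL)\to\infty$, then in both models $\Prob(\norm{X^d}_\infty\le a)\to1$ and
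\[
\frac{\norm{\Delta^d}_F^2}{nR}\to1\quad\text{in probability},\qquad\text{where }R=\frac{(d-1)(2d-1)}{6d}\ge\frac d8 .
\]
\end{proposition}

For large $n$ this example meets the hypotheses of~\cite{xd}. Indeed, incoherence holds with $\mu_0=\sqrt n$, and then $\phi'(w)\le2/d$, while $m_0/n\to\infty$ and $m/(nL^2)\to\infty$. The success probabilities claimed there tend to one. However, the right side of~\eqref{eq:sensing-xd} is at most $C_0n$, so $C_0$ must be at least of order $d$. Both terms in~\eqref{eq:completion-xd} are $o(dn)$, so that bound fails however slowly $m/(NL)$ grows.

The bias is lost at two points in~\cite{xd}. In Appendix D of that paper, $\mathcal A^{t*}\mathcal A^t(u_0v_0^T)$ is treated as centered, although its mean is $u_0v_0^T$. In Appendix E, the variances of the matrices $w_tF^t$ are added, although these matrices share increments. The effect is to put $Q$ where $R$ belongs.

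\section{Conclusion}

We have derived error bounds for LOWEMS in both observation models by applying contraction once to the whole truncated excess loss. The argument uses symmetrization, contraction, a net of the sphere and the matrix Bernstein inequality, all of which the original analysis also uses. It dispenses with the RIP, restricted strong convexity, peeling, Massart's inequality and the separate analysis of the stochastic error, and it supplies the missing bias term.

\appendix

\section{Proof of Proposition \ref{prop:main}}
\label{app:main}

We use two textbook inequalities, in which $\lambda>0$ and the $\gamma_k$ are independent uniform signs. {\em Symmetrization}~\cite[Lemma 2.3.6]{vw} states that independent integrable processes $Y_k$, independent of the signs, satisfy
\[
\E\exp\Big(\lambda\sup_M\Big|\sum_k\big(Y_k(M)-\E Y_k(M)\big)\Big|\Big)\le\E\exp\Big(2\lambda\sup_M\Big|\sum_k\gamma_kY_k(M)\Big|\Big).
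\]
{\em Contraction}~\cite[Theorem 4.12]{lt} states that if $f_k$ is $\ell_k$-Lipschitz with $f_k(0)=0$, and $x$ ranges over a bounded set of vectors, then
\[
\E\exp\Big(\lambda\sup_x\Big|\sum_k\gamma_kf_k(x_k)\Big|\Big)\le\E\exp\Big(2\lambda\sup_x\Big|\sum_k\gamma_k\ell_kx_k\Big|\Big).
\]

\begin{proof}
Define
\[
f_i^t(x)=w_t\left(\min\{x^2,b_t^2\}-2\xi_i^tx\right),\qquad F(M)=\sum_{t,i}f_i^t\left(\ip{A_i^t}{M}\right).
\]
Expanding the squares in $\mathcal L$ shows that $F(M)\le2\mathcal L(X^d+M)-2\mathcal L(X^d)$. Suppose that $\norm{\Delta^d}_F\ge\rho$. Then $M=\rho\Delta^d/\norm{\Delta^d}_F$ lies in $T$. Moreover $F(M)\le0$, because $\mathcal L$ is convex and $\mathcal L(\hat X^d)\le\mathcal L(X^d)$. On the other hand, \eqref{eq:isotropy} and~\eqref{eq:levels} give, for each fixed $M\in T$,
\[
\E F(M)\ge\tfrac34p\rho^2-2p\ip{\bar H}{M}\ge\tfrac12p\rho^2 .
\]
Thus $\norm{\Delta^d}_F\ge\rho$ implies that $Z=\sup_{M\in T}|F(M)-\E F(M)|$ is at least $p\rho^2/2$.

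The function $f_i^t$ vanishes at zero and is $2w_t(b_t+|\xi_i^t|)$-Lipschitz. We symmetrize, apply contraction conditionally on the data, and use $\norm{M}_*\le\sqrt{2r}\rho$ on $T$:
\begin{align*}
\E e^{\lambda Z}
&\le\E\exp\Big(2\lambda\sup_{M\in T}\Big|\sum_{t,i}\gamma_i^tf_i^t\left(\ip{A_i^t}{M}\right)\Big|\Big)\\
&\le\E\exp\Big(8\lambda\sup_{M\in T}|\ip{\Sigma}{M}|\Big)
\le\E\exp\left(8\lambda\sqrt{2r}\rho\norm{\Sigma}_2\right).
\end{align*}
Take $\lambda=\theta/(8\sqrt{2r}\rho)$. Since $16\sqrt2\le24$, Markov's inequality gives~\eqref{eq:main}.
\end{proof}

\section{Proof of Theorem \ref{thm:sensing}}
\label{app:sensing}

\begin{proof}
Put $K=10^8$ and $D=2K$. Condition on the trajectory, and take any $\rho>0$ with
\begin{equation}
\label{eq:radius}
\rho^2\ge64\norm{\bar H}_F^2+2Knr\sum_tw_t^2\left(\sigma_1^2+\norm{H^t}_F^2/m_0\right).
\end{equation}
Let $b_t=2\rho/\sqrt{m_0}$. Then~\eqref{eq:levels} holds, since a standard Gaussian $g$ satisfies $\E\min\{g^2,4\}\ge\E(g^2-g^4/16)=13/16$. Set
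\[
\tau_t^2=\sigma_1^2+\frac{\norm{H^t}_F^2+\rho^2}{m_0},\qquad\tau^2=\sum_tw_t^2\tau_t^2,\qquad\theta=\frac{\sqrt n}{24e\tau}.
\]
From~\eqref{eq:radius} and $m_0\ge2KnrS$ we get $Knr\tau^2\le\rho^2/2+\rho^2/2=\rho^2$.

Fix unit vectors $u,v$, and consider a summand $Y=\gamma_i^tw_t(b_t+|\xi_i^t|)u^TA_i^tv$ of $u^T\Sigma v$. We have $b_t\le2\tau_t$, and $\xi_i^t$ and $u^TA_i^tv$ are centered Gaussians with variances at most $\tau_t^2$ and $1/m_0$. Since $(\E|g|^q)^{1/q}\le\sqrt q$, the Cauchy--Schwarz inequality gives $(\E|Y|^q)^{1/q}\le6qw_t\tau_t/\sqrt{m_0}$. The odd moments of $Y$ vanish and $q!\ge(q/e)^q$, so
\[
\E e^{2\theta Y}\le\sum_{k\ge0}x_t^{2k}\le e^{2x_t^2},\qquad\text{where }x_t=\frac{w_t\tau_t}{2\tau}\sqrt{\frac n{m_0}}\le\frac12 .
\]
Multiplying over $t$ and $i$ gives $\E e^{2\theta u^T\Sigma v}\le e^{n/2}$. The two unit spheres have $1/4$-nets with at most $9^n$ points each, and $\norm{\Sigma}_2\le2\max u^T\Sigma v$ over these nets~\cite[Sections 4.2 and 4.4]{v18}. Hence $\E e^{\theta\norm{\Sigma}_2}\le9^{2n}e^{n/2}\le e^{5n}$, and Proposition~\ref{prop:main} yields
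\[
\Prob\left(\norm{\Delta^d}_F\ge\rho\right)\le\exp\Big(5n-\frac{\sqrt K}{576e}\,n\Big)\le e^{-n}.
\]
So $\norm{\Delta^d}_F^2$ exceeds the right side of~\eqref{eq:radius} with probability at most $e^{-n}$.

By~\eqref{eq:chi}, with probability at least $1-de^{-n_2r}$ the trajectory satisfies $\norm{\bar H}_F^2\le5n_2rR\sigma_2^2$ and $\norm{H^t}_F^2\le5n_2r(d-t)\sigma_2^2$ for all $t<d$. Substituting into~\eqref{eq:radius} proves~\eqref{eq:sensing}. Finally, \eqref{eq:sensing-xd} follows from $R\le dQ$ and $nr/m_0\le1/S\le d$.
\end{proof}

\section{Proof of Theorem \ref{thm:completion}}
\label{app:completion}

We use the matrix Bernstein inequality in its Laplace transform form (\cite[Lemmas 3.5.1 and 6.6.2]{tropp}, applied to the Hermitian dilation). Let $Y_k$ be independent centered $n_1\times n_2$ matrices with $\norm{Y_k}_2\le\beta$. If $\sum_k\E Y_kY_k^T$ and $\sum_k\E Y_k^TY_k$ have operator norm at most $\nu$, then
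\begin{equation}
\label{eq:bernstein}
\E\exp\Big(\beta^{-1}\Big\lVert\sum_kY_k\Big\rVert_2\Big)\le(n_1+n_2)\,e^{\nu/\beta^2}.
\end{equation}

\begin{proof}
Set
\[
\tau^2=S\sigma_1^2+Q\sigma_2^2+Sa^2,\qquad\Lambda^2=\frac{m_0\tau^2}{n_{\min}L}=\frac{pn\tau^2}{L},
\qquad\text{so that}\quad B=\frac{rnL\tau^2}{p}=\frac{rL^2\Lambda^2}{p^2}.
\]
The second inequality in~\eqref{eq:completion} holds because $n_2rR\sigma_2^2\le nrd\tau^2=mB/(NL)$. For the first we may assume $aS\le\Lambda$. Otherwise $m_0<n_{\min}LS$, so $B\ge a^2N$ and the trivial bound $\norm{\Delta^d}_F^2\le4a^2N$ suffices.

\emph{Step 1: the Gaussian variables.} Consider the following events.
\begin{enumerate}
\item[(i)] $\norm{\bar H}_F^2\le5n_2rR\sigma_2^2$, and every row and column of every $H^t$ has squared norm at most $5n(d-t)\sigma_2^2$.
\item[(ii)] Every entry of every $w_tH^t$ and $w_tz^t$ has magnitude at most $\Lambda$.
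\end{enumerate}
By~\eqref{eq:drift}, the squared norm of a row or column of $H^t$ is a $\chi^2(n_2)$ or $\chi^2(r)$ variable times a factor of at most $(d-t)\sigma_2^2$. By~\eqref{eq:chi}, (i) fails with probability at most $e^{-n_2r}+2(d-1)ne^{-n}\le2dne^{-n_{\min}}$.

For each $t$, (ii) concerns $N+m_0\le2Nm_0$ centered Gaussians of variance at most
\[
s_t^2=w_t^2\Big(\sigma_1^2+(d-t)\sigma_2^2\max_j\norm{U^Te_j}_2^2\Big).
\]
We have $\sum_ts_t^2\le\tau^2$, and~\eqref{eq:sample} gives $\Lambda^2\ge20Ls_t^2$. A standard Gaussian satisfies $\Prob(g^2>x)\le2e^{-x/2}\le(8/x)e^{-x/4}$. Hence (ii) fails with probability at most
\[
2Nm_0\sum_t\frac{8s_t^2}{\Lambda^2}e^{-5L}\le16Nn_{\min}Le^{-5L}\le e^{-L},
\]
where we used $4N\le e^{2L}$, $2n_{\min}\le e^L$ and $2L\le e^L$.

Now fix a trajectory that obeys the bounds in (i) and (ii) and has $\norm{X^d}_\infty\le a$, and condition on the bounds for the $z_i^t$ in (ii). Each $z_i^t$ is thereby restricted to a symmetric interval. These variables remain independent and centered, with variance at most $\sigma_1^2$, and remain independent of the $A_i^t$.

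\emph{Step 2: the matrix $\Sigma$.} Let $b_t=2a$ if $w_t\le4S$, and $b_t=0$ otherwise. The weights exceeding $4S$ sum to at most $\sum_tw_t^2/(4S)=1/4$, so~\eqref{eq:levels} holds for every $\rho$. Each summand of $\Sigma$ is centered and has norm at most $8aS+2\Lambda\le10\Lambda$. The two variance matrices are diagonal. By (i), the $j$th diagonal entry of the first is
\[
\frac{m_0}N\sum_tw_t^2\sum_{k=1}^{n_2}\E\left(b_t+|H_{jk}^t+z_1^t|\right)^2
\le2pn\sum_tw_t^2\left(4a^2+5(d-t)\sigma_2^2+\sigma_1^2\right)\le10\Lambda^2L .
\]
The same computation with columns bounds the second. Thus~\eqref{eq:bernstein} gives $\E e^{\theta\norm{\Sigma}_2}\le e^{2L}$ for $\theta=1/(10\Lambda)$.

Take $\rho^2=720^2B+320n_2rR\sigma_2^2$. Then $\rho\ge8\norm{\bar H}_F$ by (i), and Proposition~\ref{prop:main} yields
\[
\Prob\left(\norm{\Delta^d}_F\ge\rho\right)\le\exp\Big(2L-\frac{p\rho}{240\Lambda\sqrt r}\Big)\le e^{-L}.
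\]
Adding the failure probabilities of (i) and (ii) finishes the proof.
\end{proof}

\section{Proof of Proposition \ref{prop:example}}
\label{app:example}

This appendix is not used in the proofs of the two theorems.

\begin{proof}
Each of the $dn\le n^2$ coordinates of the vectors $V^t-\mathbf 1$ is a centered Gaussian of variance at most $d$. With probability tending to one, all have magnitude at most $3\sqrt{dL}$. On this event all the $X^t$ lie in $\mathbb C(1,a)$, and so does $\bar X$, because they share the factor $U$. Define
\[
\mathcal B(M)=\frac1{pd}\sum_{t,i}\ip{A_i^t}{M}A_i^t,\qquad
G=\frac1{pd}\sum_{t,i}\left(y_i^t-\ip{A_i^t}{\bar X}\right)A_i^t .
\]
For $M=\hat X^d-\bar X$, the inequality $\mathcal L(\hat X^d)\le\mathcal L(\bar X)$ reads $\ip{M}{\mathcal B(M)}\le2\ip{G}{M}$.

With probability tending to one, $\mathcal B\succeq\frac12I$. For sensing, $\mathcal B=\Gamma^T\Gamma/m$ with $\Gamma$ an $m\times N$ standard Gaussian matrix. Its least singular value is at least $\sqrt m-2\sqrt N$ with probability at least $1-2e^{-N/2}$~\cite[Corollary 5.35]{v12}. For completion, $\mathcal B$ is diagonal, with $N$ entries distributed as $(N/m)\,\mathrm{Bin}(m,1/N)$. By Chernoff's bound, each is below $1/2$ with probability at most $e^{-m/(8N)}=o(1/N)$. On these events, $\norm{\hat X^d-\bar X}_F\le4\norm{G}_F$.

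Given the trajectory, $G$ is a sum of independent terms, and its mean is $\frac1d\sum_t(X^t-\bar X)=0$. Its second moment is therefore at most the sum of the second moments of its terms. For fixed $H$, the quantity $\E\ip{A_i^t}{H}^2\norm{A_i^t}_F^2$ equals $(N+2)\norm{H}_F^2/m_0^2$ for sensing and $\norm{H}_F^2/N$ for completion. Also $\E\norm{A_i^t}_F^2=pN/m_0$ and $\E\norm{X^t-\bar X}_F^2\le dn$. In both models, then,
\[
\E\norm{G}_F^2\le\frac{N+2}{m}\,dn+\frac{N\sigma_1^2}{pd}=o(dn).
\]
Hence $\norm{\Delta^d-\bar H}_F^2/(dn)\to0$ in probability. The claim follows because $\norm{\bar H}_F^2\sim R\chi^2(n)$ and $R=\sum_{s<d}(s/d)^2\ge d/8$.
\end{proof}

\end{document}
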